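\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hit}{\widehat{\mathbb{P}}_N}
\newcommand{\veff}{V_{\mathrm{eff}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\bigskip\noindent\underline{#1}}
\allowdisplaybreaks

\begin{document}

\title[Exact asymptotics for outliers]{From Jacobi ensemble to sums of randomly
rotated matrices: exact asymptotics for outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

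\begin{abstract}
We sharpen the large deviation principle for the support of the Jacobi ensemble of
two random projections to an asymptotic equivalence, and extend it to the sum of any
fixed number of bounded, independently Haar-rotated real symmetric or Hermitian
matrices. The formula applies at a fixed distance from the convex hull of the bulk and
from the deterministic bounds on the spectrum. It needs no regularity of the given
spectra. On finitely many explicit windows of length $O(N^{-1/2}\log^2N)$ it is proved
only up to a bounded factor.
\end{abstract}
\maketitle

\section{Introduction}

Let $P,Q$ be independent, uniformly distributed projections of size $N$. The
nontrivial eigenvalues of $PQP$ form a Jacobi ensemble, and they determine those of
$P+Q$. Building on Hiai--Petz \cite{HP}, Ozeki \cite{O} found the probability that
one of them falls in a given set, up to a factor $e^{o(N)}$.

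More is known in two directions. When the eigenvalues form a Coulomb gas, the factor
$e^{o(N)}$ can be computed: see Forrester \cite{F} for Jacobi ensembles and
\cite{BG,EKS} for other potentials. (See also \cite{MW} for other parameter regimes,
and \cite{CM} for determinantal estimates on complex compressions.) When they do not,
large deviation principles for the largest eigenvalue were proved by Guionnet--Ma\"ida
\cite{GM20} for $A+UBU^*$, by Austin \cite{A} for polynomials in Haar unitary matrices,
and by Guionnet--Husson--Reker \cite{GHR} for polynomials in Gaussian matrices.
Mergny--Potters \cite{MP} derived rate functions for sums and products by methods of
physics. The results of this second group are again accurate up to $e^{o(N)}$.

In this note we compute the missing factor for $U_1A_1U_1^*+\dots+U_kA_kU_k^*$, in the
real and the complex case. The result is uniform over all $A_i$ of bounded norm, so
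their spectra may have atoms, gaps and spikes and need not converge. Its error is
$1+o(1)$, except on $k$ short windows, where it is a bounded factor. The theorem covers
the Jacobi ensemble of two projections, sums of several projections, and the upper tail
of a product of two positive matrices. It concerns points at a fixed distance from the
convex hull of the bulk and from the deterministic bounds on the spectrum. We do not
treat inner gaps of the bulk, or the non-integer Jacobi parameters allowed in \cite{O},
which do not come from projections.

\section{Jacobi ensemble and randomly rotated matrices}

We work over $\R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and ``unitary'' means
orthogonal when $\beta=1$. Put $\theta:=\beta/2$ and $m:=\theta N$. The normalized
trace is denoted by $\tr$.

\begin{definition}
Fix $k\ge2$. Let $A_1,\dots,A_k$ be deterministic self-adjoint $N\times N$ matrices
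with $\|A_i\|\le1$, and let $U_1,\dots,U_k$ be independent Haar unitary matrices. Let
$\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $H:=\sum_iU_iA_iU_i^*$. For a
Borel set $X\subset\R$, put
\[
\hit(X):=\prob\big(\{\lambda_1,\dots,\lambda_N\}\cap X\neq\emptyset\big).
\]
\end{definition}

\begin{remark}\label{jacobi}\textup{(Jacobi ensemble)}
Let $H=P+Q$, where $P,Q$ have ranks $n_1\le n_2$ with $n_1+n_2\le N$. The eigenvalues
of $H$ other than $0,1$ are $1\pm\sqrt{y_j}$, where $y_1,\dots,y_{n_1}$ are the nonzero
eigenvalues of $PQP$. The joint density of the $y_j$ is proportional to
\[
\prod_jy_j^{\theta(n_2-n_1+1)-1}(1-y_j)^{\theta(N-n_1-n_2+1)-1}\prod_{i<j}|y_i-y_j|^\beta .
\]
For $\beta=2$ this is the ensemble of \cite{O} with $n(N)=n_1$, $\kappa(N)=n_2-n_1$
and $\lambda(N)=N-n_1-n_2$.
\end{remark}

The following objects depend on $N$. Let $\mu_i$ be the empirical eigenvalue
distribution of $A_i$, let $r_i$ be its largest eigenvalue, and let
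$\mu:=\mu_1\boxplus\dots\boxplus\mu_k$ be the free convolution. The function
$G_i(z):=\tr(z-A_i)^{-1}$ is a decreasing bijection from $(r_i,\infty)$ onto
$(0,\infty)$. Denote its inverse by $\omega_i$, and set
\begin{gather*}
K(t):=\sum_i\omega_i(t)-\frac{k-1}t,\qquad
\Lambda(t):=\sum_i\tr\log(\omega_i(t)-A_i)+(k-1)\log t,\\
E:=\inf_{t>0}K(t),\qquad W:=r_1+\dots+r_k .
\end{gather*}
Then $\Lambda'(t)=tK'(t)$, and $\lambda_1\le W$ always. By the additivity of the
$R$-transform \cite{V}, $K\big(\int(x-y)^{-1}d\mu(y)\big)=x$ for all large $x$.
We will use the following concentration inequality \cite[Theorem 5.17]{M}.

\begin{proposition}\label{conc}
Let $F$ be a real $L$-Lipschitz function, for the Hilbert--Schmidt metric, on a
connected component of the product of $k$ unitary groups of size $n\ge3$. Under the
normalized Haar measure of that component,
$\prob(|F-\E F|>s)\le2e^{-cns^2/L^2}$, where $c>0$ is an absolute constant.
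\end{proposition}

Each $A_i$ commutes with a reflection, so the law of $(U_iA_iU_i^*)_i$ is the same on
all components. Hence, for Lipschitz $\psi$, the variable
$\Tr\psi(H)-\E\Tr\psi(H)$ is sub-Gaussian with a constant depending only on $k$ and
the Lipschitz constant of $\psi$.

\section{Main result}

Assume $E<W$. For $E<x<W$, let $g(x)<h(x)$ be the two roots of $K(t)=x$ provided by
Lemma \ref{det}. The effective potential is
\[
\veff(x):=\frac12\Lambda(h(x))-\frac12\int\log|x-y|\,d\mu(y).
\]
Fix $\eps>0$ and put $I_\eps:=[E+\eps,W-\eps]$. Unless stated otherwise, the positive
constants $c,C$ and all error terms depend only on $k$ and $\eps$. Two lemmas are
needed to state the theorem.

\begin{lemma}\label{det}
The function $u\mapsto K(1/u)$ is convex. The equation $K(t)=x$ has exactly two roots
$g(x)<h(x)$ if $E<x<W$, and one root $g(x)$ if $x\ge W$. Moreover:
\begin{itemize}
\item[(i)] $g$ and $-K'(g)$ lie in $[c,C]$ on $[E+\eps,4k]$, and $h$, $h-g$, $K'(h)$
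lie in $[c,C]$ on $I_\eps$.
\item[(ii)] $E=\max\operatorname{supp}\mu$, and for $x>E$,
\[
g(x)=\int\frac{d\mu(y)}{x-y},\quad\Lambda(g(x))=\int\log(x-y)\,d\mu(y),\quad
\omega_i(g(x))\ge r_i+x-E .
\]
\item[(iii)] $2\veff(x)=\Lambda(h(x))-\Lambda(g(x))=\int_E^x(h(y)-g(y))\,dy$ for
$E<x<W$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $1/G_i(z)=z-\tr A_i-\int(z-y)^{-1}d\sigma_i(y)$ for a positive measure
$\sigma_i$ on $[-1,r_i]$. Thus $1/G_i$ is concave on $(r_i,\infty)$, with derivative at
least $1$. Its inverse $u\mapsto\omega_i(1/u)$ is convex, has derivative in $(0,1]$,
tends to $r_i$ at $0$, and differs from $u$ by at most $1$. So $\tilde K(u):=K(1/u)$ is
convex and real analytic, with
\[
\tilde K(0+)=W,\qquad1-k\le\tilde K'\le1,\qquad|\tilde K(u)-u|\le k .
\]
This gives the number of roots. If $u_*$ minimizes $\tilde K$, then in the ranges
of (i) we get $\eps/(k-1)\le1/h<u_*$ and $u_*+\eps\le1/g\le5k$. By convexity,
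$|\tilde K'|\ge\eps/(5k)$ at both roots. This proves (i).

The function $g$ is real analytic on $(E,\infty)$ and equals the Stieltjes transform of
$\mu$ near $+\infty$. That transform has no real analytic continuation through
$\max\operatorname{supp}\mu$, so this point is at most $E$. It equals $E$ because
$g'(E+)=-\infty$. Both sides of the formula for $\Lambda(g(x))$ have derivative $g$ and
equal $\log x+o(1)$ as $x\to\infty$. Since $\tilde K'(u)\le\frac d{du}\omega_i(1/u)$,
we have $\frac d{dx}\omega_i(g(x))\ge1$. This proves (ii), and (iii) follows from
$\Lambda'=tK'$.
\end{proof}

Let $\gamma_1,\gamma_2,\dots$ be independent, with density
$y^{\theta-1}e^{-y}/\Gamma(\theta)$ on $(0,\infty)$.

\begin{lemma}\label{gamma}
Let $f$ be the density of a finite sum $\sum_jb_j(\gamma_j-\theta)$, where $b_j>0$ and
$\theta\sum_jb_j^2=1$. Put $b:=\max_jb_j$. Then $f$ tends uniformly to the standard
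Gaussian density as $b\to0$. In all cases $f(0)\ge c$, and $|f|+|f'|\le C$ on
$[-\frac16,\frac16]$, with absolute constants.
\end{lemma}

\begin{proof}
The characteristic function tends to $e^{-s^2/2}$ as $b\to0$. Its modulus is
$\prod_j(1+b_j^2s^2)^{-\theta/2}\le(1+b^2s^2)^{-1/(2b^2)}$, so dominated convergence
gives the first claim.

For $|y|\le\frac16$ we have $y+\theta\sum_jb_j\ge1/b-\frac16>0$, since $b\le\sqrt2$.
Hence the contour in the inversion formula
\[
f(y)=\frac1{2\pi i}\int e^{\zeta y}\prod_j\Big(\frac{e^{b_j\zeta}}{1+b_j\zeta}\Big)^\theta d\zeta
\]
can be moved to the rays $\arg\zeta=\pm2\pi/3$. For $w=re^{\pm2\pi i/3}$, the function
$2\log|e^w/(1+w)|=-r-\log(1-r+r^2)$ has derivative at most $-\min(r,1)$ in $r$. The
integrand at $|\zeta|=r$ is therefore at most
$\exp(r/12-\frac14\min(r^2,r/\sqrt2))$ in modulus. This bounds $f$ and $f'$.

By the first claim, it remains to bound $f(0)$ from below when $b=b_1\ge b_0$ for a
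fixed $b_0>0$. The other summands add up to a centered variable of variance at most
$1$. By the inequalities of Cantelli and Chebyshev, it lies in $[-C,b_0\theta/2]$ with
probability at least $c$. The density of $b_1(\gamma_1-\theta)$ is bounded below on
$[-b_0\theta/2,C]$, and the claim follows.
\end{proof}

For a self-adjoint matrix $A$ with eigenvalues $a_1\ge\dots\ge a_N$ and for $z>a_1$,
let $p_{z,A}$ be the density of
\[
Y_{z,A}:=\sum_{j=1}^N\frac{\gamma_j}{m(z-a_j)} .
\]
This variable has mean $\tr(z-A)^{-1}$ and variance $m^{-1}\tr(z-A)^{-2}$. Define
\begin{gather*}
\Theta_i(t):=\sqrt{2\pi\operatorname{Var}Y_{\omega_i(t),A_i}}\;p_{\omega_i(t),A_i}(t),\\
d_i(s,t):=\frac{1/s-1/t}{\omega_i(s)-\omega_i(t)},\qquad
\Delta(s,t):=\frac{K(s)-K(t)}{1/s-1/t}\prod_id_i(s,t),
\end{gather*}
where $d_i$ and $\Delta$ are extended to $s=t$ by continuity. Note that $d_i\ge1$ and
$d_i(t,t)=t^{-2}\tr(\omega_i(t)-A_i)^{-2}\le N$. By Lemma \ref{gamma}, $\Theta_i$ lies
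between two absolute positive constants. For $t\ge c$ it tends to $1$ whenever
$\sqrt N(\omega_i(t)-r_i)\to\infty$.

Writing $g=g(x)$, $h=h(x)$ and $B:=(1/g-1/h)^{-1}\prod_id_i(g,h)$, put
\begin{equation}\label{rho}
\rho_N(x):=\frac{\Gamma(\theta)}{2\pi}\,
\frac{B\prod_i\Theta_i(h)}{\sqrt{|\Delta(g,g)\Delta(h,h)|}}
\Big(\frac{m(h-g)\Delta(g,g)}B\Big)^{1-\theta}e^{-\beta N\veff(x)} .
\end{equation}
Call $x$ \emph{critical} if, for some $i$,
\[
0<h(x)-G_i\big(r_i+N^{-1/2}\log N\big)<N^{-1/2}\log^2N .
\]
The critical points of $I_\eps$ form at most $k$ intervals, of length
$O(N^{-1/2}\log^2N)$.

\begin{theorem}\label{main}
Fix $\beta\in\{1,2\}$, $k\ge2$ and $\eps>0$. The following hold uniformly over all
self-adjoint $A_1,\dots,A_k$ of norm at most $1$.
\begin{itemize}
\item[(i)] For every $\delta>0$ there are $c_\delta>0$ and $N_0$, depending only on
$k,\eps,\delta$, such that for $N\ge N_0$ and every Borel set $X\subset I_\eps$ without
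critical points,
\begin{equation}\label{borel}
\Big|\hit(X)-\int_X\rho_N(x)\,dx\Big|\le\delta\int_X\rho_N(x)\,dx+e^{-c_\delta N}\sup_X\rho_N .
\end{equation}
\item[(ii)] Uniformly over non-critical $x\in I_\eps$,
\begin{equation}\label{tail}
\prob(\lambda_1\ge x)=(1+o(1))\,\frac{\rho_N(x)}{m(h(x)-g(x))}\qquad(N\to\infty).
\end{equation}
\item[(iii)] If critical points are allowed, then for large $N$ the probability
$\hit(X)$ lies between $C^{-1}\int_X\rho_N$ and $C\int_X\rho_N$, up to an additive error
$e^{-cN}\sup_X\rho_N$, and \eqref{tail} holds with a factor in $[C^{-1},C]$ in place of
$1+o(1)$.
\end{itemize}
\end{theorem}

Outliers below the bulk are covered by changing each $A_i$ to $-A_i$. If all the
differences $\omega_i(h)-r_i$ stay away from $0$, then $x$ is not critical,
$\Theta_i(h)\to1$, and the prefactor in \eqref{tail} has order $N^{-\beta/2}$.
Otherwise $d_i(h,h)$ may be of order $N$, and the prefactor depends on the individual
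top eigenvalues of $A_i$.

\medskip
As in \cite{GH,GM20}, the proof tilts the law by a spherical integral. The
representation \eqref{J} is classical (see \cite{GM05}, and \cite{BL} for the case of
an outlier). Step 2 follows \cite{PV,K}, and Step 4 treats finite rank perturbations by
subordination, as in \cite{BBCF}. As in the Bahadur--Rao theorem \cite{BR}, the
prefactor comes from a local limit theorem under the tilted law. The extra difficulty
here is that the likelihood ratio contains a random determinant. We compute its
contribution with a second tilt, at the other root of $K(t)=x$, and we obtain the local
limit theorem from convexity.

\begin{proof}
An event is \emph{exponentially likely} if its complement has probability at most
$e^{-cN}$ for large $N$. We write $\xi\approx\xi'$ if, for each $\delta>0$, the event
$|\xi-\xi'|\le\delta$ is exponentially likely, with constants that may also depend on
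$\delta$. We write $a\sim a'$ if $a/a'\to1$ uniformly. Fix $x\in I_\eps$, and let
$g,h,B$ without argument denote the values at $x$. We proceed in eight steps.

\step{Step 1. Spherical integrals and tilted measures:}
With $du$ the uniform probability measure on the unit sphere, put
\[
J(t,A):=\frac{m^mt^{m-1}}{\Gamma(m)}\int e^{mt\langle u,Au\rangle}du\qquad(t>0).
\]
In an eigenbasis of $A$, the vector $(|u_j|^2)_j$ has the Dirichlet law with parameters
$(\theta,\dots,\theta)$. Write the joint density of the summands of $Y_{z,A}$ in terms
of their sum and their proportions. This gives
\begin{equation}\label{J}
J(t,A)=e^{mtz}\det(z-A)^{-\theta}p_{z,A}(t)\qquad(z>a_1).
\end{equation}
It also shows that, given $Y_{z,A}=t$, the proportions are distributed as $(|u_j|^2)_j$
under the law proportional to $e^{mt\langle u,Au\rangle}du$.

If $a_1>a_2$, the same computation with $Y:=\sum_{j\ge2}\gamma_j/(m(a_1-a_j))$ gives
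\begin{equation}\label{Jout}
J(t,A)=\frac{m^\theta}{\Gamma(\theta)}e^{mta_1}\prod_{j\ge2}(a_1-a_j)^{-\theta}\;
\E\big[(t-Y)^{\theta-1};\,Y<t\big].
\end{equation}
Suppose that $\|A\|\le k$, $a_1-a_2\ge c$ and $\E Y+c\le t\le C$. Then the expectation
in \eqref{Jout} is $\sim(t-\E Y)^{\theta-1}$. Indeed, $Y\approx\E Y$, and the density
of $Y$ is at most $CN$, so H\"older's inequality controls the singularity at $Y=t$.

Let $e_1$ be the first basis vector. For $c\le t\le C$, let $\prob^t$ be the law of
$(U_i)_i$ with density proportional to $e^{mt\langle e_1,He_1\rangle}$. Under $\prob^t$
the vectors $u_i:=U_i^*e_1$ are independent, with laws proportional to
$e^{mt\langle u,A_iu\rangle}du$. By unitary invariance, every event $\mathcal E$
determined by the eigenvalues of $H$ satisfies
\begin{equation}\label{tilt}
\begin{gathered}
\prob(\mathcal E)=Z(t)\,\E^t\big[J(t,H)^{-1};\,\mathcal E\big],\\
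Z(t):=\E J(t,H)=\Big(\frac{\Gamma(m)}{m^mt^{m-1}}\Big)^{k-1}\prod_iJ(t,A_i).
\end{gathered}
\end{equation}
Stirling's formula and \eqref{J} with $z=\omega_i(t)$ give
\begin{equation}\label{Z}
Z(t)\sim\frac1t\sqrt{\frac m{2\pi}}\;e^{m(tK(t)-\Lambda(t))}\prod_i\frac{\Theta_i(t)}{\sqrt{d_i(t,t)}} .
\end{equation}

Define a probability measure by $d\nu_i^t(a):=d\mu_i(a)/(t(\omega_i(t)-a))$. We claim
that, if $|\psi(a)-\psi(r_i)|\le C(r_i-a)$ on the spectrum of $A_i$, then
\begin{equation}\label{lln}
\langle u_i,\psi(A_i)u_i\rangle\approx\int\psi\,d\nu_i^t\qquad\text{under }\prob^t .
\end{equation}
Take $Y=Y_{\omega_i(t),A_i}$. Evaluated on the proportions of its summands, the left
side equals
\[
\psi(r_i)+\frac1{mY}\sum_j\frac{\psi(a_j)-\psi(r_i)}{\omega_i(t)-a_j}\,\gamma_j .
\]
The coefficients of the $\gamma_j$ are bounded. So the event that $|Y-t|\le1/m$ and
this quantity differs from $\int\psi\,d\nu_i^t$ by more than $\delta$ has exponentially
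small probability. Lemma \ref{gamma} gives $\prob(|Y-t|\le1/m)\ge c/m$. For
$|t'-t|\le1/m$, the conditional laws of the proportions given $Y=t'$ and given $Y=t$
have densities within a constant factor of each other. This proves \eqref{lln}.

\step{Step 2. The resolvent far from the spectrum:}
Let $n\in\{N-1,N\}$, and let $\tilde A_i$ be an $n\times n$ principal submatrix of a
unitary conjugate of $A_i$. Let $V_1,\dots,V_k$ be independent Haar unitary matrices of
size $n$. For $z\in[3k,4k]$ put $\mathcal R:=(z-\sum_jV_j\tilde A_jV_j^*)^{-1}$. We
claim that $\E\tr\mathcal R=g(z)+O(1/N)$, and that
\begin{equation}\label{iso}
\langle V_iy,\mathcal RV_jy'\rangle\approx
\delta_{ij}\big\langle y,(\omega_i(g(z))-\tilde A_i)^{-1}y'\big\rangle
\end{equation}
for deterministic vectors $y,y'$ of norm at most $1$.

Write $R:=V_i^*\mathcal RV_i=(z-\tilde A_i-S)^{-1}$. The law of $S$ is invariant under
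conjugation, so $\E\,R[T,S]R=0$ for every skew-adjoint $T$. In the complex case this
extends by linearity to the matrix units $T=e_{ab}$; in the real case take
$T=e_{ab}-e_{ba}$. Multiply on the left by $e_{ba}$ and sum over $a,b$. Since
$\sum e_{ba}Me_{ab}=\Tr M$ and $\sum e_{ba}Me_{ba}=M^{\mathsf T}$, we get
\[
\big\|\E[(\tr R)SR-\tr(RS)R]\big\|=O(1/N).
\]
By Proposition \ref{conc}, both traces have standard deviation $O(1/N)$. Put
$\hat g:=\E\tr R$ and $\hat\omega_i:=z-\E\tr(RS)/\hat g$, so that
$|\hat\omega_i-z|\le k-1$. From $(z-\tilde A_i-S)R=1$ we obtain
\[
\big\|\E R-(\hat\omega_i-\tilde A_i)^{-1}\big\|=O(1/N).
\]
Taking the trace and using interlacing gives $\hat\omega_i=\omega_i(\hat g)+O(1/N)$.
The definitions give $\sum_i\hat\omega_i=z+(k-1)/\hat g$. Thus $K(\hat g)=z+O(1/N)$,
and $\hat g=g(z)+O(1/N)$ by Lemma \ref{det}.

This identifies the mean of the left side of \eqref{iso} when $i=j$. When $i\ne j$ the
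mean is $0$, by the symmetry $V_j\mapsto-V_j$. The left side is $C$-Lipschitz, so it
concentrates on each component. In the real case, choose a unit eigenvector of
$\tilde A_l$ whose inner products with $y,y'$ are $O(N^{-1/2})$, and multiply $V_l$ on
the right by the corresponding reflection. This shows that the means on different
components differ by $O(N^{-1/2})$. Hence \eqref{iso} holds.

A probability measure on $[-k,k]$ is determined by its Stieltjes transform on
$[3k,4k]$. By compactness and Proposition \ref{conc}, there is a sequence
$\delta_N\to0$ with the following property. If $\mathcal G_0$ is the event that the
empirical eigenvalue distribution of $H$ is within Wasserstein distance $\delta_N$ of
$\mu$, then $\prob(\mathcal G_0^c)\le e^{-N^{3/2}}$. Since
$d\prob^t/d\prob\le e^{CN}$, the event $\mathcal G_0$ is exponentially likely under
$\prob^t$ too.

\step{Step 3. A rough upper bound:}
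Let $y\in I_{\eps/4}$ and $t=h(y)$. The function $J(t,\cdot)$ increases with each
eigenvalue. On $\mathcal G_0\cap\{\lambda_1\ge y\}$, lower $\lambda_1$ to $y$ and every
other $\lambda_j$ to $\min(\lambda_j,E)$. Then \eqref{Jout} and Lemma \ref{det} give
\[
J(t,H)\ge e^{m(ty-\Lambda(g(y)))-o(N)} .
\]
By \eqref{tilt} and \eqref{Z}, every event $\mathcal E$ determined by the eigenvalues
satisfies
\begin{equation}\label{rough}
\prob(\{\lambda_1\ge y\}\cap\mathcal E)\le
e^{-\beta N\veff(y)+o(N)}\,\prob^{h(y)}(\mathcal E)+e^{-N^{3/2}} .
\end{equation}
Since $\veff(E+\eps/4)\ge c$, the event $\lambda_1\le E+\eps/4$ is exponentially likely
under $\prob$.

\step{Step 4. A coupling of $\prob^t$ and $\prob$:}
Take $u_i$ as in Step 1, uniform unit vectors $u_i^0$, and Haar unitary matrices $V_i$
of size $N-1$, all independent. Let $T_i$ be a unitary matrix, depending measurably on
$u_i$, with $T_i^*e_1=u_i$ and $\operatorname{rank}(T_i-1)\le4$. Choose $T_i^0$ for
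$u_i^0$ in the same way. The families $(1\oplus V_i)T_i$ and $(1\oplus V_i)T_i^0$ have
laws $\prob^t$ and $\prob$. The corresponding matrices $H$ and $H^0$ differ by rank at
most $16k$. We keep the notation $\prob^t$ for the joint law. Put
\begin{gather*}
\phi(z):=\frac{\det(z-H)}{\det(z-H^0)},\qquad
\eta_i(z):=\frac{\langle u_i,(\omega_i(g(z))-A_i)^{-1}u_i\rangle}{g(z)},\\
\Phi(\eta_1,\dots,\eta_k):=\Big(\sum_i\frac1{\eta_i}-k+1\Big)\prod_i\eta_i .
\end{gather*}
Note that $\Phi$ is a polynomial. We claim that, for any given values of
$T_1,\dots,T_k$,
\begin{equation}\label{phi}
\phi(z)\approx\Phi(\eta_1(z),\dots,\eta_k(z))\qquad(z\in[3k,4k]).
\end{equation}

Write $\omega_i=\omega_i(g(z))$ and
$T_iA_iT_i^*=\left(\begin{smallmatrix}a_i&y_i^*\\y_i&\tilde A_i\end{smallmatrix}\right)$,
and put $\tilde H:=\sum_iV_i\tilde A_iV_i^*$. The superscript $0$ marks the same objects
built from $T_i^0$. The Schur complement formula, used twice, and \eqref{iso} give
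\begin{align*}
\frac{\det(z-H)}{\det(z-\tilde H)}
&\approx z-\sum_i\big(a_i+\langle y_i,(\omega_i-\tilde A_i)^{-1}y_i\rangle\big)\\
&=z-\sum_i\Big(\omega_i-\frac1{g(z)\eta_i}\Big)
=\frac1{g(z)}\Big(\sum_i\frac1{\eta_i}-k+1\Big),
\end{align*}
and likewise for $H^0$. Next pass from $\tilde H^0$ to $\tilde H$ one summand at a time.
Write $\tilde A_i-\tilde A_i^0=FMF^*$, where $F$ is an isometry of bounded rank and
$\|M\|\le2$. If $\mathcal R$ is the resolvent before the $i$th change, that change
multiplies the determinant by
\[
\det(1-MF^*V_i^*\mathcal RV_iF)\approx
\frac{\det(\omega_i-\tilde A_i)}{\det(\omega_i-\tilde A_i^0)}=\frac{\eta_i}{\eta_i^0},
\]
by \eqref{iso} and Cramer's rule. Since $u_i^0$ is uniform, $\eta_i^0\approx1$. This
proves \eqref{phi}.

By \eqref{lln} and partial fractions,
\begin{equation}\label{eta}
\eta_i(z)\approx\int\frac{d\nu_i^t(a)}{g(z)(\omega_i(g(z))-a)}=d_i(g(z),t).
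\end{equation}
Since $\Phi(d_1,\dots,d_k)=\Delta$, we get $\phi(z)\approx\Delta(g(z),t)$ for
$z\in[3k,4k]$.

We extend this by analytic continuation. By Lemma \ref{det}(ii), the bound
$|G_i'|\ge G_i^2$ on $(r_i,\infty)$ and the inverse function theorem, the integrands in
\eqref{eta} extend to holomorphic functions bounded by $C$ on a complex neighborhood of
$[E+\eps/2,4k]$ of fixed width. The same is true of $\phi$ on the exponentially likely
event $\lambda_1^0\le E+\eps/4$, because $H-H^0$ has bounded rank and norm. By Montel's
theorem and the identity theorem, such a bounded function is small on a smaller
neighborhood once it is small enough on a fine enough finite subset of $[3k,4k]$. Hence
\[
\big\|\phi-\Delta(g(\cdot),t)\big\|_{C^1[E+\eps/2,\,4k]}\approx0 .
\]
On that event, the zeros of $\phi$ in this interval are the eigenvalues of $H$ in it,
with multiplicity. We draw two conclusions.
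\begin{itemize}
\item[(a)] Let $t=g+o(1)$. Then $\Delta(g(z),t)\ge c$ on the interval, by Lemma
\ref{det}. So $\lambda_1\le E+\eps/2$ is exponentially likely under $\prob^t$, and
$\phi(x)\approx\Delta(g,g)$.
\item[(b)] Let $t=h+o(1)$. Then $\Delta(g(z),t)$ is $z-K(t)$ times a function with
values in $[c,C]$. So $\lambda_2\le E+\eps/2$ is exponentially likely under $\prob^t$,
and
\[
\lambda_1\approx x,\qquad
\frac{\prod_{j\ge2}(\lambda_1-\lambda_j)}{\det(\lambda_1-H^0)}=\phi'(\lambda_1)\approx B\in[c,C].
\]
\end{itemize}

\step{Step 5. A moment of the determinant:}
Let $I:=[x-\eps_1,x+\eps_1]$, where the constant $\eps_1\le\eps/4$ will be chosen in
Step 7. For $z\in I$ put
\[
D(z):=\prod_j\big(z-\min(\lambda_j^0,E+\eps/2)\big),\qquad L:=\E\log D,\qquad\ell:=\log D-L,
\]
and let $\mathcal M:=\E[D(x)^\theta]$. We record three facts.
\begin{itemize}
\item By Step 2, $L'(z)/N=g(z)+o(1)$ on $I$.
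\item The variables $\ell(z)$ and $\ell'(z)$ are sub-Gaussian with bounded constants.
Integrating $|\ell'|$, we see that $\sup_I|\ell|$ has bounded exponential moments and
that $\E\sup_{|z-x|\le\delta}|\ell(z)-\ell(x)|\le C\delta$.
\item By interlacing, $\log D$ and $(\log D)'$ change by at most $C$ if $H^0$ is
replaced by $H$.
\end{itemize}
We now show that
\begin{equation}\label{moment}
\mathcal M\sim\Delta(g,g)^{1/2-\theta}e^{m\Lambda(g)} .
\end{equation}

Let $t=g+o(1)$. On $\mathcal E_1:=\mathcal G_0\cap\{\lambda_1\le E+\eps/2\}$ we have
$\tr(x-H)^{-2}\sim1/|K'(g)|$, so Lemma \ref{gamma} gives
\[
p_{x,H}(t)\le(1+o(1))\sqrt{m|K'(g)|/(2\pi)} .
\]
This is an asymptotic equality on
$\mathcal E_2:=\mathcal E_1\cap\{|\tr(x-H)^{-1}-t|\le N^{-3/4}\}$. On $\mathcal E_1$
we also have $\det(x-H)\le CD(x)$, and $D(x)^\theta/\mathcal M$ is bounded in $L^2$.
Hence (a) gives
\[
\E^t[\det(x-H)^\theta;\,\mathcal E]\sim\Delta(g,g)^\theta\mathcal M
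\]
for every $\mathcal E\subset\mathcal E_1$ with $\prob^t(\mathcal E)\to1$. Now use
\eqref{tilt}, \eqref{J} with $z=x$, and \eqref{Z}. Here $\Theta_i(t)\to1$,
$(tK-\Lambda)'=K$ and $\Delta(g,g)=g^2|K'(g)|\prod_id_i(g,g)$. We obtain
\begin{equation}\label{sandwich}
\prob(\mathcal E_1)\ge(1+o(1))\,\Delta(g,g)^{\theta-1/2}\mathcal Me^{-m\Lambda(g)}
\exp\Big(m\int_g^t(K(s)-x)\,ds\Big).
\end{equation}
If $\prob^t(\mathcal E_2)\to1$, the same computation shows that $\prob(\mathcal E_2)$ is
asymptotically equal to the right side.

The choice $t=g$ in \eqref{sandwich} gives the upper bound in \eqref{moment}. For the
lower bound choose $t=L'(x)/N$. Then $\mathcal E_2$ has probability tending to $1$ under
both $\prob$ and $\prob^t$, by the three facts above. The integral in \eqref{sandwich}
is nonpositive, because $K$ decreases near $g$. This proves \eqref{moment}.

\step{Step 6. A weighted limit theorem for the outlier:}
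Put $\mathcal G:=\mathcal G_0\cap\{\lambda_2\le E+\eps/2\}$. For $t=h+o(1)$ define a
measure on $I$ by
\[
n_t(X):=\frac{\E^t\big[\Xi^\theta e^{\theta\ell(\lambda_1)};\,\mathcal G,\ \lambda_1\in X\big]}
{\E e^{\theta\ell(x)}},\qquad
\Xi:=\frac{\prod_{j\ge2}(\lambda_1-\lambda_j)}{B\,D(\lambda_1)} .
\]
On $\mathcal G\cap\{\lambda_1\in I\}$ we have $\Xi\le C$ by interlacing. By (b),
$\Xi\approx1$ and $\lambda_1\approx x$. Also $\E e^{\theta\ell(x)}\ge1$. The bounds on
$\ell$ therefore give $n_t(I)\to1$. By \eqref{tilt} and \eqref{Jout}, uniformly on $I$,
\begin{multline}\label{change}
\prob(\mathcal G,\ \lambda_1\in dz)\\
\sim Z(t)\frac{\Gamma(\theta)}{m^\theta}(h-g(z))^{1-\theta}B^\theta\mathcal M\,
e^{-mtz+\theta(L(z)-L(x))}\,n_t(dz).
\end{multline}
The left side does not depend on $t$. Compare $t=h$ with $t=h+s/\sqrt m$, where
$|s|\le h/6$, and use $n_t(I)\to1$. This gives
\[
\int_Ie^{s\sqrt m(z-x)}n_h(dz)\sim\frac{Z(t)e^{-mtx}}{Z(h)e^{-mhx}} .
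\]

To evaluate the ratio, apply \eqref{J} with the same $z=\omega_i(h)$ to both $J(t,A_i)$
and $J(h,A_i)$, and use $\sum_i\omega_i(h)-x=(k-1)/h$. Let $f_i$ be the density of the
standardization of $Y_{\omega_i(h),A_i}$, and put
$\varsigma_i^2:=\tr(\omega_i(h)-A_i)^{-2}=-1/\omega_i'(h)\ge h^2$. We find
\begin{equation}\label{laplace}
\int_Ie^{s\sqrt m(z-x)}n_h(dz)\sim e^{(k-1)s^2/(2h^2)}\prod_i\frac{f_i(s/\varsigma_i)}{f_i(0)} .
\end{equation}
By Lemma \ref{gamma} the right side is bounded. So the images of $n_h$ under
$z\mapsto\sqrt m(z-x)$ are tight, whether or not $x$ is critical.

Suppose $x$ is not critical. For each $i$ there are two cases. In the first,
$\omega_i(h)-r_i\ge N^{-1/2}\log N$, and $f_i$ tends to the Gaussian density. In the
second, $G_i$ drops by at least $N^{-1/2}\log^2N$ between $\omega_i(h)$ and
$r_i+N^{-1/2}\log N$, so that $\varsigma_i^2=|G_i'(\omega_i(h))|\ge\log N$ by convexity.
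In both cases Lemma \ref{gamma} gives
$f_i(s/\varsigma_i)/f_i(0)\sim e^{-s^2/(2\varsigma_i^2)}$. The right side of
\eqref{laplace} is then $\sim e^{s^2K'(h)/2}$. Thus the image of $n_h$ is asymptotically
the centered Gaussian law of variance $K'(h)$.

\step{Step 7. From weak to local convergence:}
We construct a function $f\ge0$ on $I$ such that $f(z)e^{CN(z-x)^2}$ is log-convex and,
for every $\delta>0$, large $N$ and all Borel $X\subset I$,
\begin{equation}\label{smooth}
\Big|n_h(X)-\int_Xf\Big|\le\delta\int_Xf+e^{-c_\delta N}.
\end{equation}
The idea is to isolate one angle on which $\lambda_1$ depends smoothly.

Since $K(g)=K(h)$, we have $\sum_i1/d_i(g,h)=k-1$. After relabeling,
$d_1(g,h)\ge1+1/k$. Put $\nu:=\nu_1^h$ and
\[
\psi_z(a):=\frac1{g(z)(\omega_1(g(z))-a)},\qquad
\Sigma^-:=\Big\{a\in[-1,r_1]:\psi_x(a)\le1+\frac1{2k}\Big\},
\]
and let $\Sigma^+:=[-1,r_1]\setminus\Sigma^-$. The function $\psi_x$ is positive,
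increasing, bounded by $C$ and $C$-Lipschitz. It satisfies $\int\psi_x\,d\mu_1=1$ and
$\int\psi_x\,d\nu\ge1+1/k$. It follows that $\nu(\Sigma^+)\ge c$ and that $\Sigma^-$ is
at distance at least $c$ from $r_1$. Markov's inequality gives
$\mu_1(\Sigma^-)\ge1/(2k+1)$. As $d\nu/d\mu_1\ge1/(1+2h)$, also $\nu(\Sigma^-)\ge c$.
Let $\eta^\pm(z)$ be the $\nu$-average of $\psi_z$ over $\Sigma^\pm$. Then
$\eta^+(x)-\eta^-(x)\ge1/(2k)$. Define $\alpha_0\in[c,\pi/2-c]$ by
$\sin^2\alpha_0=\nu(\Sigma^-)$.

Write $u_1=u^+\cos\alpha+u^-\sin\alpha$, where $0<\alpha<\pi/2$ and $u^\pm$ is a unit
vector in the spectral subspace of $A_1$ for $\Sigma^\pm$. Let $N_\pm$ be the dimensions
of these subspaces. In Step 4 choose $T_1:=T^+O(-\alpha)$. Here $T^+$ depends only on
$u^+$, maps $u^+$ to $e_1$ and has $\operatorname{rank}(T^+-1)\le2$, and $O(\alpha)$ is
the rotation by $\alpha$ in the plane of $u^+,u^-$. Let $\mathcal F$ be generated by
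$u^\pm$, $u_2,\dots,u_k$, the $u_i^0$ and the $V_i$. Then $H^0$ and $\ell$ are
$\mathcal F$-measurable. Given $\mathcal F$, the density $\chi$ of $\alpha$ is
proportional to
\[
(\cos\alpha)^{\beta N_+-1}(\sin\alpha)^{\beta N_--1}
\exp\big(mh(\langle u^+,A_1u^+\rangle\cos^2\alpha+\langle u^-,A_1u^-\rangle\sin^2\alpha)\big).
\]
In particular $|(\log\chi)'|+|(\log\chi)''|\le CN$ on a fixed neighborhood of $\alpha_0$.

Now regard $\alpha$ as a variable, so that $\phi=\phi(z,\alpha)$ is an
$\mathcal F$-measurable function. Applying \eqref{lln} to $1_{\Sigma^\pm}$ and
$\psi_z1_{\Sigma^\pm}$ gives $\alpha\approx\alpha_0$ and
$\langle u^\pm,\psi_z(A_1)u^\pm\rangle\approx\eta^\pm(z)$. Hence, for each
$z\in[3k,4k]$ and each real $\alpha$, \eqref{phi} gives
$\phi(z,\alpha)\approx\phi_0(z,\alpha)$, where
\[
\phi_0(z,\alpha):=\Phi\big(\eta^+(z)\cos^2\alpha+\eta^-(z)\sin^2\alpha,\,
d_2(g(z),h),\dots,d_k(g(z),h)\big).
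\]
The matrix $H-H^0$ is a trigonometric polynomial in $\alpha$, and it has bounded rank
and norm for complex $\alpha$ with $|\alpha-\alpha_0|\le1$. The continuation argument of
Step 4 thus applies in both variables. It shows that $\sup|\phi-\phi_0|\approx0$ on a
complex neighborhood of $(x,\alpha_0)$ of fixed size. At $(x,\alpha_0)$ we have
$\phi_0=0$, $\partial_z\phi_0=B\ge c$, and
\[
\partial_\alpha\phi_0=\frac{\prod_id_i(g,h)}{d_1(g,h)^2}\,(\eta^+(x)-\eta^-(x))\sin2\alpha_0\ge c .
\]

By Rouch\'e's theorem and the implicit function theorem, there are small constants
$\eps_1,\eps_2>0$ and an exponentially likely event $\mathcal H\in\mathcal F$ on which
the following holds. For $|z-x|<2\eps_1$, the equation $\phi(z,\alpha)=0$ has exactly
one root $\hat\alpha(z)$ in the disc $|\alpha-\alpha_0|<\eps_2$. This root is
holomorphic in $z$, real for real $z$, and satisfies $|\hat\alpha'|\ge c$. Define
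\[
f(z):=\frac{\E^h\big[e^{\theta\ell(z)}\chi(\hat\alpha(z))\,|\hat\alpha'(z)|;\,\mathcal H\big]}
{\E e^{\theta\ell(x)}}\qquad(z\in I).
\]
We have $|\ell''|\le CN$, and Cauchy's estimates bound the derivatives of $\hat\alpha$.
So the logarithm of the integrand has second derivative at least $-CN$. By H\"older's
inequality, $f(z)e^{CN(z-x)^2}$ is log-convex. A change of variables gives
\[
\int_Xf=\frac{\E^h\big[e^{\theta\ell(\hat\alpha^{-1}(\alpha))};\,\mathcal H,\
\alpha\in\hat\alpha(X)\big]}{\E e^{\theta\ell(x)}} .
\]
It is exponentially likely that $\mathcal G$ and $\mathcal H$ hold, $\lambda_1\in I$,
$|\alpha-\alpha_0|<\eps_2$ and $|\Xi^\theta-1|\le\delta$. On this event
$\alpha=\hat\alpha(\lambda_1)$. Its complement contributes exponentially little to
$n_h(X)$ and to $\int_Xf$, by the Cauchy--Schwarz inequality and the bound on
$\sup_I|\ell|$. This proves \eqref{smooth}.

Put $\tilde f(y):=m^{-1/2}f(x+y/\sqrt m)$. By \eqref{smooth}, the measure
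$\tilde f(y)\,dy$ is within $o(1)$, in total variation, of the image of $n_h$ studied in
Step 6. The functions $\tilde f(y)e^{Cy^2}$ are nonnegative and convex, with bounded
integrals over compact sets. So they are locally bounded and locally equicontinuous.
Along any sequence of data with $N\to\infty$, a subsequence of the $\tilde f$ therefore
converges locally uniformly. By tightness, the limit is a probability density. Its
product with $e^{Cy^2}$ is log-convex, so it is positive everywhere. If the points $x$
are not critical, the limit is the Gaussian density of Step 6. We conclude that, for
$|z-x|\le m^{-1/2}$ and large $N$,
\begin{equation}\label{local}
c\sqrt m\le f(z)\le C\sqrt m,\qquad\text{and}\qquad
f(z)\sim\sqrt{\frac m{2\pi K'(h)}}\ \text{ if $x$ is not critical}.
\end{equation}

\step{Step 8. Removing the tilt:}
Insert \eqref{Z} and \eqref{moment} into \eqref{change} with $t=h$. Since
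$|\Delta(h,h)|=h^2K'(h)\prod_id_i(h,h)$, we obtain, uniformly on $I$,
\begin{multline}\label{final}
\prob(\mathcal G,\ \lambda_1\in dz)\\
\sim\rho_N(x)\Big(\frac{h-g(z)}{h-g}\Big)^{1-\theta}
e^{-mh(z-x)+\theta(L(z)-L(x))}\sqrt{\frac{2\pi K'(h)}m}\;n_h(dz).
\end{multline}
Moreover $\rho_N(x)=e^{-\beta N\veff(x)+O(\log N)}$. So \eqref{rough} with
$y=x-N^{-2}$, together with (b), gives
\begin{equation}\label{bad}
\prob\big(\{\lambda_1\ge x-N^{-2}\}\setminus(\mathcal G\cap\{\lambda_1\in I\})\big)
\le e^{-cN}\rho_N(x).
\end{equation}

For $z\ge x$ the exponent in \eqref{final} is at most $-cN(z-x)$. For
$z-x\le m^{-1/2}$ it equals $-m(h-g+o(1))(z-x)$. Integrate \eqref{final} over
$[x,x+\eps_1]$, using \eqref{smooth} and \eqref{local} on $[x,x+m^{-1/2}]$ and
$n_h(I)\to1$ on the rest. With \eqref{bad}, this proves (ii).

For (i), cut $X$ into $O(N^2)$ nonempty Borel pieces $X'$ of diameter at most $N^{-2}$.
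Apply \eqref{smooth}--\eqref{bad} at any point $x\in X'$. On $\mathcal G$ only
$\lambda_1$ can lie in $X'$. Hence both $\hit(X')$ and
$\prob(\mathcal G,\lambda_1\in X')$ differ from $\rho_N(x)|X'|$ by at most
$\rho_N(x)(\delta|X'|+e^{-c_\delta N})$, where $|X'|$ is the Lebesgue measure. Average
this over $x\in X'$, or take any $x\in X'$ if $|X'|=0$. Since
\[
\sum_{X'}\prob(\mathcal G,\ \lambda_1\in X')\le\hit(X)\le\sum_{X'}\hit(X'),
\]
we get \eqref{borel} after decreasing $c_\delta$. Part (iii) follows in the same way
from the first half of \eqref{local}.
\end{proof}

\section{Projections and products}

We first return to the Jacobi ensemble. In the notation of Remark \ref{jacobi}, put
$\tau_i:=n_i/N$ and
\[
y_\pm:=\big(\sqrt{\tau_1(1-\tau_2)}\pm\sqrt{\tau_2(1-\tau_1)}\big)^2,\qquad
q(y):=\sqrt{(y-y_-)(y-y_+)} .
\]

\begin{corollary}\label{two}
Let $\tau_1\ge\eps$. For Borel sets $X\subset[y_++\eps,1-\eps]$, the probability that
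$PQP$ has an eigenvalue in $X$ satisfies \eqref{borel}, with $\rho_N$ replaced by
\begin{multline*}
\frac{\Gamma(\theta)(y_+-y_-)}{8\pi q(y)^2}
\bigg(\frac{4m\,q(y)^3}{y(1-y)(\sqrt{y-y_-}+\sqrt{y-y_+})^2}\bigg)^{1-\theta}\\
\times\exp\Big(-m\int_{y_+}^y\frac{q(s)}{s(1-s)}\,ds\Big).
\end{multline*}
\end{corollary}

\begin{proof}
Since $\omega_i(h)-1\ge\tau_i/h$, no point is critical for large $N$, and
$\Theta_i(h)\to1$. Put $v_i:=\tau_i(1-\tau_i)$, $\xi_i:=\omega_i(t)-1+\tau_i$,
$w:=\xi_1\xi_2$ and $\kappa:=\tau_2-\tau_1$. Then
\begin{equation}\label{proj}
1/t=\omega_i(t)-\tau_i-v_i/\xi_i,\qquad d_i(t,t)=1+v_i/\xi_i^2 .
\end{equation}
The equation $K(t)=1+\sqrt y$ gives $(\sqrt y+\kappa)\xi_1=w+v_1$ and
$(\sqrt y-\kappa)\xi_2=w+v_2$. Hence $y=\kappa^2+v_1+v_2+w+v_1v_2/w$. So
$E=1+\sqrt{y_+}$, and $g,h$ correspond to
$w_\pm:=\frac14(\sqrt{y-y_-}\pm\sqrt{y-y_+})^2$. These satisfy $w_+-w_-=q$ and
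$w_+w_-=v_1v_2=(y_+-y_-)^2/16$. As $\Delta(t,t)=1-v_1v_2/w^2$, we get
\[
\Delta(g,g)=\frac q{w_+},\quad\Delta(h,h)=-\frac q{w_-},\quad
\frac1g-\frac1h=\frac{2\sqrt y\,q}{y-\kappa^2},\quad B=\frac{2\sqrt y}q .
\]
With $u=1/t$ we also have $2\omega_i=1+u+\sqrt{(1-u)^2+4\tau_iu}$. So $1/g$ and $1/h$
solve $(y-\kappa^2)u^2-2(1-\tau_1-\tau_2)yu+y(1-y)=0$, and $h-g=2q/(\sqrt y(1-y))$.
Substitute these values in \eqref{rho} and use $dx=dy/(2\sqrt y)$.
\end{proof}

The other side of the bulk follows from the symmetry $y\mapsto1-y$, which replaces $n_2$
by $N-n_2$. For $\beta=2$, taking logarithms gives the estimates of \cite{O} on these
ranges. A formula of this type for the Jacobi ensemble already appears in \cite{F},
where it is derived from the joint eigenvalue density. The next two corollaries concern
models to which that derivation does not apply.

\begin{corollary}
Let $\beta=2$, and let $H$ be the sum of $k$ independent uniform projections of rank
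$\tau N$, where $\eps\le\tau<1-1/k$. Put $v:=\tau(1-\tau)$,
$x_\pm:=1+(k-2)\tau\pm2\sqrt{(k-1)v}$ and $q_k(x):=\sqrt{(x-x_-)(x-x_+)}$. Then
\eqref{borel} holds for Borel sets $X\subset[x_++\eps,k-\eps]$, with $\rho_N$ replaced by
\[
\frac{x_+-x_-}{8\pi q_k(x)^2}\Big(1+\frac{q_k(x)^2}{k^2v}\Big)^{-(k-1)/2}
\exp\Big(-N\int_{x_+}^x\frac{k\,q_k(s)}{s(k-s)}\,ds\Big).
\]
\end{corollary}

\begin{proof}
As before, no point is critical and $\Theta_i(h)\to1$. By \eqref{proj},
$K=1+(k-2)\tau+\xi+(k-1)v/\xi$, where $\xi$ ranges over $(\tau,\infty)$. So $E=x_+$, and
$g,h$ correspond to roots $\xi_\pm$ with $\xi_+-\xi_-=q_k$ and $\xi_+\xi_-=(k-1)v$.
Thus $d_i(g,h)=k/(k-1)$ and $1/g-1/h=kq_k/(k-1)$. From
$1/t=(\xi-\tau)(\xi+1-\tau)/\xi$ we get $1/(gh)=x(k-x)/(k-1)$. Finally $\Delta(g,g)$ and
$\Delta(h,h)$ equal $\pm(1+v/\xi_\pm^2)^{k-1}q_k/\xi_\pm$, and
\[
(1+v/\xi_+^2)(1+v/\xi_-^2)=(k^2+q_k^2/v)/(k-1)^2 .
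\]
Substitution in \eqref{rho} gives the claim.
\end{proof}

Because Theorem \ref{main} is uniform in the $A_i$, it also covers $PQP$ with $P$ and $Q$
replaced by arbitrary positive contractions.

\begin{corollary}
Let $0\le A,A'\le1$, and let $y_*$ be the largest point in the support of the free
multiplicative convolution of their eigenvalue distributions. Let
$y_*+\eps\le y\le\|A\|\|A'\|-\eps$, and take $k=2$, $A_1:=A(\sqrt y+A)^{-1}$ and
$A_2:=A'(\sqrt y+A')^{-1}$. Then, for a Haar unitary matrix $U$,
\[
\prob\big(\|A^{1/2}UA'U^*A^{1/2}\|\ge y\big)=(1+o(1))\,\frac{\rho_N(1)}{m(h(1)-g(1))}
\]
uniformly, provided the point $1$ is not critical. If it is critical, the formula holds
up to a factor in $[C^{-1},C]$.
\end{corollary}

\begin{proof}
For positive operators $a,a'$ put $s:=a(1+a)^{-1}$, $s':=a'(1+a')^{-1}$ and
$T:=(1+a')^{1/2}s^{1/2}$. Then
\begin{align*}
1-T^*T&=(1+a)^{-1/2}(1-a^{1/2}a'a^{1/2})(1+a)^{-1/2},\\
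1-s-s'&=(1+a')^{-1/2}(1-TT^*)(1+a')^{-1/2}.
\end{align*}
So $\|a^{1/2}a'a^{1/2}\|<1$ if and only if $\|s+s'\|<1$. With $a=A/\sqrt y$ and
$a'=UA'U^*/\sqrt y$, the probability in question is therefore $\prob(\lambda_1\ge1)$.
Now apply the two identities to free operators with the same spectral distributions.
They have norm at most $\eps^{-1/2}$ and satisfy $a^{1/2}a'a^{1/2}\le1-\eps$. This gives
$E\le1-\eps(1+\eps^{-1/2})^{-2}$. Also
\[
W-1=\frac{\|A\|\|A'\|-y}{(\sqrt y+\|A\|)(\sqrt y+\|A'\|)}\ge\frac\eps4 .
\]
Hence Theorem \ref{main} applies at $x=1$.
\end{proof}

\end{document}
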